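# Meta Learning for High-dimensional Ising Model Selection Using Debiased Logistic Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recovery of the support union of $K$ random Ising models on $p$ nodes from $n$ samples of each, when the union has maximum degree $d$. Xie and Honorio showed that pooled logistic regression finds edges of strength $1/d$ from $O(d^3\log p)$ tasks, under dependency, incoherence and centering conditions. We replace all three conditions by a bound on the total weight at each node, while keeping the sample sizes polynomial in $d$. Our first estimator runs in polynomial time at any fixed temperature. It needs $\tilde O(d^2)$ samples per task, a number independent of $p$ and polylogarithmic in the inverse edge strength. When all edges have strength at least of order $1/d$, it uses $O(d^3\log p)$ tasks, and the optimal $O(d^2\log p)$ once $n=\tilde\Omega(d^{5/2})$. A second, exhaustive estimator needs only $O(d\log d)$ samples per task, and its number of tasks is optimal up to a factor $O(d)$. We also prove that $n$ must grow with $d$. For $n=d^{o(1)}$, the number of tasks is superpolynomial in $d$. For $n\le d/2$ and weak signals, it carries an exponential factor.

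## 1 Introduction

The Ising model is the basic graphical model for binary data, and its graph records which variables interact directly. For one model with $p$ nodes and maximum degree $d$, Ravikumar et al. [2] recovered the graph from $O(d^3\log p)$ samples, under dependency and incoherence conditions on the Fisher information. Later algorithms replaced these conditions by bounds on the edge weights [3, 4, 5]. All these guarantees require at least order $\log p$ samples from the same model.

In meta learning one has many related tasks with few samples each. Xie and Honorio [1] draw each task's parameters at random on a common sparse graph. They estimate this graph by pooling all samples in one $\ell_1$-regularized logistic regression. Their Theorem 4.6 states that, when $nK\gtrsim d^3\log p$, this excludes all non-edges and finds all edges of weight $\gtrsim\sqrt{d\log p/(nK)}$. Besides dependency and incoherence, it needs a *centering* condition: the expected pooled score must nearly vanish at a parameter supported on the common graph. This fails for simple task distributions, since a mixture of Ising models need not respect their common graph.

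Other approaches do not cover this gap. Pooling also underlies the results for linear regression and precision matrices [6, 7]. Kim and Park [8] avoid incoherence in Ising transfer learning, but need sources close to the target in $\ell_1$ distance and a target sample much larger than $\log p$. Group-penalized linear regression allows unrelated coefficients, but its guaranteed detection threshold stays above order $n^{-1/2}$ however many tasks are available [9]. Tan et al. [10] use replicates to remove subject-specific effects when the interactions are common to all subjects.

We recover the support union for *every* task distribution of bounded degree and bounded total weight per node. To our knowledge, this is the first such guarantee in which $n$ is independent of $p$, grows at most polylogarithmically as the edges weaken, and all costs are polynomial in $d$. The obstacle is that a fit within one task has a bias that averaging over tasks does not remove. We make this bias exponentially small by a jackknife of growing order. With more computation, we remove it exactly by conditioning.

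Several ingredients are borrowed. The greedy analysis follows Shalev-Shwartz et al. [11]. Higher-order jackknives go back to [12] and are used for panel data in [13], and Taylor expansion over independent blocks appears in [14]. Products of two independent within-task estimates are used in [15]. Conditional logistic inference is due to Cox [16], and our search over conditioning sets follows [17]. The $d\log d$ count is that of coin weighing [18]. The lower bounds use moment matching by duality, as in [19].

## 2 Preliminaries

### 2.1 Ising Model

Let $V=\{1,\dots,p\}$. A symmetric matrix $\theta$ with zero diagonal defines the distribution
$$\mathbb P_\theta(x)\propto\exp\Big\{\sum_{s<t}\theta_{st}x_sx_t\Big\},\qquad x\in\{-1,+1\}^p.$$
We write $Q[f]$ for the integral of $f$ against a measure $Q$, and $[x]_b$ for $x$ clipped to $[-b,b]$. Unmarked norms are Euclidean for vectors and spectral for matrices.

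### 2.2 Neighborhood-based Logistic Regression

With $h_r=\sum_t\theta_{rt}X_t$, we have $\mathbb E_\theta[X_r\mid X_{\setminus r}]=\tanh h_r$. Thus $X_r$ follows a logistic regression whose coefficient vector $\theta_r=(\theta_{rt})_{t\ne r}$ is supported on the neighbors of $r$.

## 3 Generative Model and Our Estimation Methods

### 3.1 Generative Model

**Definition 3.1.** A *family* consists of parameters $\theta^{(1)},\dots,\theta^{(K)}$ drawn independently from a distribution $\Pi$, and $n$ independent samples from each $\mathbb P_{\theta^{(k)}}$. Its *support union* is $S=\{(r,t):\Pi(\theta_{rt}\ne0)>0\}$, with neighborhoods $S_r$. Given $\kappa>0$, an edge of $S$ is *strong* if $\mathbb E\theta_{rt}^2\ge\kappa^2$, and *weak* otherwise. An estimator *succeeds* if, for every $r$, its output $\hat S_r$ is contained in $S_r$ and contains all strong neighbors of $r$.

This is the model of [1], where $\theta^{(k)}=\bar\theta+\Delta^{(k)}$. Our $S$ equals $\operatorname{supp}(\bar\theta)$ unless some edge of $\bar\theta$ is almost surely absent from the tasks.

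*Remark.* Suppose half the tasks have only the edge $(1,2)$ and half have only $(2,3)$, each with correlation $2a\in(0,1)$. The pooled law is $(1+ax_1x_2+ax_2x_3)/8$. This is an Ising model with $\theta_{13}=\frac14\log(1-4a^2)\neq0$, so pooling creates a false edge.

### 3.2 Greedy Selection with Jackknifed Scores

The parameters $\gamma,\mu,\tau,u,q,m,\zeta$ and $c_0$ are specified in Section 4.1. Fix a node $r$ and use the link
$$\varphi(h)=\tanh h+\frac1q\log\frac{1+e^{q(h-\gamma-1)}}{1+e^{q(-h-\gamma-1)}}.$$
It is very close to $\tanh$ on $[-\gamma,\gamma]$, but its slope is bounded below on the whole line.

For a probability measure $Q$ and $U\subseteq V\setminus r$, let $a_U(Q)$ solve the convex fitting problem
$$Q[(X_r-\varphi(a^TX_U))X_U]=0.$$
For $t\notin U\cup\{r\}$, define the score
$$f_{U,t}(Q)=Q\big[(X_r-\varphi(a_U(Q)^TX_U))X_t\big].$$
If $Q[X_UX_U^T]$ has an eigenvalue below $\mu/4$, set $f_{U,t}(Q)=0$ instead.

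**Debiasing within a task.** Take $q$ disjoint blocks of $m$ samples, with empirical measures $Q_1,\dots,Q_q$. Set
$$J=\frac1{q!}\sum_{\emptyset\ne I\subseteq\{1,\dots,q\}}(-1)^{q-|I|}|I|^q\,f_{U,t}\Big(\frac1{|I|}\sum_{i\in I}Q_i\Big),\tag{1}$$
$$\hat g_{U,t}=[f_{U,t}(Q_1)]_{4/\sigma}+[J-f_{U,t}(Q_1)]_\zeta,\qquad \sigma=\operatorname{sech}^2(\gamma+1).$$
Compute $\hat g_{U,t}$ on two disjoint halves of a task's sample and multiply the results. Let $\hat\Gamma_{U,t}$ be the average of this product over the tasks.

**Estimating the support union.** For each $r$:

1. Start from $U=\emptyset$.
2. While $|U|<u$ and some $\hat\Gamma_{U,t}$ exceeds $\tau$, add to $U$ a node $t$ maximizing $\hat\Gamma_{U,t}$.
3. Return $\hat S_r=\{t\in U:\hat\Gamma_{U\setminus t,t}>\mu^2\kappa^2/8\}$.

### 3.3 Exhaustive Selection with Conditional Scores

Given $m$ samples from a task, let $\mathbf x_s\in\{\pm1\}^m$ list the values of node $s$. For $U\subseteq V\setminus\{r,t\}$, define
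$$F=\{x'\in\{\pm1\}^m:\langle x',\mathbf x_s\rangle=\langle\mathbf x_r,\mathbf x_s\rangle\text{ for all }s\in U\},\qquad
T_U=\frac1{m|F|}\sum_{x'\in F}\langle\mathbf x_r-x',\mathbf x_t\rangle.$$
Here we take $m=\lfloor n/2\rfloor$ and multiply the values of $T_U$ on the two halves of each task. Split the tasks into $y=\lceil8\log(p^{d+2}/\delta)\rceil$ groups of size $\lfloor K/y\rfloor$, where $\delta$ is the allowed failure probability. Let $M_{rt}(U)$ be the median of the group averages of these products. We put $t$ in $\hat S_r$ when
$$\min_{|U|\le d}\ \max_{|U'|\le d}M_{rt}(U\cup U')>c_0^2\kappa^2/2.\tag{2}$$

The *signed version* replaces the product by $T_U$ itself, computed with $m=n$. It selects $t$ when the left side of (2) exceeds $c_0\kappa/2$ in absolute value, and reports its sign.

When no edge is weak, success means that $S$ is recovered exactly. This is the input required by the novel-task step of [1], which we leave unchanged.

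## 4 Theoretical Results

### 4.1 Assumptions

**Assumption 4.1.** Every $|S_r|\le d$. Almost surely, $\sum_t|\theta_{rt}|\le\gamma$ and $|\theta_{rt}|\le\beta$ for all $r,t$, where $\beta\le\gamma$.

One may always take $\beta=\gamma$. The weights may be dependent and may change sign between tasks. The constant $\gamma$ need not be small.

Throughout, $0<\kappa\le\min(\beta,1)$ and $0<\delta<1$. Constants $c,C,C_1,\dots$ depend only on $\gamma$. Let $w\in\{1,\dots,d\}$ bound the number of weak edges at each node. Thus $w=1$ is allowed when all edges are strong, and $w=d$ is always allowed. Put
$$\sigma=\operatorname{sech}^2(\gamma+1),\qquad\mu=\frac{\sigma^3}{1+\gamma},\qquad c_0=\frac{\sigma^4}{16},\qquad L=\log\frac{2d}\kappa.$$
For sufficiently large $C_1,C_2$, the greedy estimator uses
$$\tau=\frac{\mu^4\kappa^2}{400w},\qquad u=\Big\lceil\frac{6d}\mu\log\Big(1+\frac\gamma\tau\Big)\Big\rceil+17,\qquad q=\Big\lceil2\log\frac{C_1u^2}\tau\Big\rceil,$$
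together with $m=\lfloor n/(2q)\rfloor$ and $\zeta=C_2\sqrt{uq/m}$. In particular $d\le u\le CdL$ and $4\le q\le CL$.

### 4.2 Main Theorems

#### 4.2.1 Support Union Recovery in Polynomial Time

**Theorem 4.2.** *Suppose Assumption 4.1 holds and*
$$n\ge Cd^2L^6,\qquad K\ge C\Big(\frac{w^2d^3L^7}{n^2\kappa^4}+\frac{wd^2L^4}{n\kappa^2}+\frac{\beta^2}{\kappa^2}\Big)\log\frac p\delta.$$
*Then the greedy estimator succeeds with probability at least $1-\delta$. It runs in time $p^2K\cdot\mathrm{poly}(n,d,1/\kappa)$.*

For comparison with [1], take $\kappa\asymp1/d$ and $w=1$. The smallest allowed $n$ gives $K=O(d^3\log p)$. If also $n\ge d^{5/2}L^{7/2}$, then $K=O(d^2\log p)$ suffices. For $\beta=\gamma$ this is optimal, by Theorem 4.4(c).

*Sketch of Proof for Theorem 4.2.* The score is a holomorphic function of $Q$ near $\mathbb P_\theta$. Formula (1) turns each Taylor term of degree $1,\dots,q$ into a multilinear form in independent centered blocks, so the bias is exponentially small in $q$. Consequently $\hat\Gamma_{U,t}$ tracks the mean squared population score. Each greedy step then removes a fraction $\Omega(1/d)$ of the average excess loss. The full proof is in Appendix A. ∎

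#### 4.2.2 Support Union Recovery with Nearly Linear Sample Size per Task

Without a restriction on computation, $n$ can be nearly linear in $d$ and independent of $\kappa$.

**Theorem 4.3.** *Suppose Assumption 4.1 holds and $n\ge Cd\log(2d)$.*

*(a) The exhaustive estimator succeeds with probability at least $1-\delta$ if*
$$K\ge Cd\Big(\frac1{n^2\kappa^4}+\frac{\beta^2}{\kappa^2}\Big)\log\frac p\delta.$$

*(b) Suppose each $\theta_{rt}$ is almost surely nonnegative or almost surely nonpositive, and call an edge strong when $\mathbb E|\theta_{rt}|\ge\kappa$. With probability at least $1-\delta$, the signed version succeeds and gives every strong edge its correct sign if*
$$K\ge Cd\Big(\frac1{n\kappa^2}+\frac\beta\kappa\Big)\log\frac p\delta.$$

The first term in (b) gives the threshold $\sqrt{d\log p/(nK)}$ of [1], with none of its three conditions.

*Remark.* A term that does not decay with $n$ is absent from [1], but is needed there too. Two nodes with $\theta_{12}$ uniform on $\{0,1\}$ satisfy its assumptions, with $\tanh\bar\theta_{12}=\frac12\tanh1$. Yet with probability $2^{-K}$ no task contains the edge, whatever $n$ is.

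*Sketch of Proof for Theorem 4.3.* If $U\supseteq S_r$, then $\mathbf x_r$ is conditionally uniform on $F$, so $T_U$ has mean zero in every task. Conditioning costs at most $2d\log(m+1)$ in entropy, while $\mathbf x_r$ has entropy of order $m$. For $m\gtrsim d\log d$, a constant fraction of the information about an omitted neighbor survives. The full proof is in Appendix B. ∎

#### 4.2.3 Necessary Sample Complexity

The constant per-task sample size of [1] cannot be combined with polynomially many tasks under Assumption 4.1 alone.

**Theorem 4.4.** *Suppose an estimator returns $S$ with probability greater than $3/4$ for every family that satisfies Assumption 4.1 and has no weak edge. Let $p'=\lfloor p/(d+1)\rfloor\ge2$, and take $\beta=\gamma$ in (a) and (b).*

*(a) For each integer $j\ge1$ and all $d\ge d_0(j,\gamma)$, if $\kappa=\gamma/(2d)$ and $n\le d^{1/(8j+8)}$, then $K\ge d^j\log p'$.*

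*(b) If $n\le d/2$ and $\kappa\le\kappa_0(d,\gamma)$, then $K\ge c\,2^{d/2}n^{-4}\kappa^{-4}\log p'$.*

*(c) For all $n$ and all $\kappa\le\beta/2$,*
$$K\ge\frac14\Big(\frac1{n^2\kappa^4}+\frac{\beta^2}{\kappa^2}\Big)\log\lfloor p/2\rfloor.$$

Thus the smallest $n$ that permits $K=\mathrm{poly}(d)\,\kappa^{-4}\log p$ for all $\kappa$ lies between $d/2$ and $Cd\log(2d)$, for large $d$. The number of tasks in Theorem 4.3(a) is optimal up to a factor $O(d)$.

*Sketch of Proof for Theorem 4.4.* When $n$ is small compared with $d$, the statistic $\langle\mathbf x_r,\mathbf x_t\rangle$ is nearly a function of the statistics on the other edges of a clique. A signed mixture of models without the edge $(r,t)$ can then imitate it. The positive and negative parts of this mixture give two families that are hard to distinguish. The full proof is in Appendix C. ∎

**Concluding Remarks.** Our results assume a bound on the weights and use more samples per task than [1]. Theorem 4.4 shows that the second cost is unavoidable at this generality. We do not know whether $\tilde O(d)$ samples per task suffice in polynomial time, or whether the factor $d$ in Theorem 4.3 can be removed.

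## A Proof of Theorem 4.2

### A.1 Key Technical Results

For a task $\theta$ and a node $r$, define
$$\ell(a)=\mathbb E_\theta\Big[\int_0^{a^TX_{\setminus r}}\varphi(h)\,dh-X_r\,a^TX_{\setminus r}\Big].$$
Write $a_U=a_U(\mathbb P_\theta)$, padded with zeros, and $g_{U,t}=f_{U,t}(\mathbb P_\theta)$. The following two lemmas are proved in Appendix D.

**Lemma A.1** (Population scores). *Let $|U|\le u$ and $B=S_r\setminus U$. Then:*

*(i) $\ell(a_{U\cup t})\le\ell(a_U)-g_{U,t}^2/4$ for $t\notin U\cup\{r\}$.*

*(ii) $-\tau\le\ell(a_U)-\ell(\theta_r)\le\min\big\{\gamma,\ \sum_{t\in B}g_{U,t}^2/(2\mu)\big\}$.*

*(iii) $\mu^2\|a_U-\theta_r\|^2\le2\sum_{t\in B}g_{U,t}^2+\tau$.*

*(iv) $\mu|(a_U)_t|\le|g_{U\setminus t,t}|\le2|(a_U)_t|$ for $t\in U$.*

**Lemma A.2** (Jackknifed scores). *If $|U|\le u$ and $m\ge Cu^2q^3$, then*
$$|g_{U,t}|\le C,\qquad|\mathbb E_\theta\hat g_{U,t}-g_{U,t}|\le Cu^2e^{-q/2},\qquad\|\hat g_{U,t}-g_{U,t}\|_{\psi_2}\le C\zeta.$$
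*Here $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm, and the constants do not depend on $C_1$.*

The assumption on $n$ implies the condition on $m$.

### A.2 Uniform Convergence of the Squared Scores

Write $\operatorname{avg}$ for the average over the $K$ tasks. By Chernoff's bound, a strong edge has $\operatorname{avg}\theta_{rt}^2<\kappa^2/2$ with probability at most $\exp(-K\kappa^2/(8\beta^2))$. So, with probability at least $1-\delta/2$,
$$\operatorname{avg}\theta_{rt}^2\ge\kappa^2/2\quad\text{for every strong edge}.\tag{3}$$
Condition on task parameters satisfying (3), and put
$$\Gamma_{U,t}=\operatorname{avg}g_{U,t}^2,\qquad\bar\Gamma_{U,t}=\operatorname{avg}(\mathbb E_\theta\hat g_{U,t})^2.$$
For $C_1$ large, Lemma A.2 gives $|\bar\Gamma-\Gamma|\le\tau/16$.

A task contributes $(\bar g+\xi_1)(\bar g+\xi_2)$ to $\hat\Gamma$. Here $\bar g=\mathbb E_\theta\hat g$, and $\xi_1,\xi_2$ are independent and centered, with sub-Gaussian norm at most $C\zeta$. Apply the sub-Gaussian tail bound to $\operatorname{avg}\bar g(\xi_1+\xi_2)$ and Bernstein's inequality to $\operatorname{avg}\xi_1\xi_2$. With probability at least $1-4e^{-y}$,
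$$|\hat\Gamma-\bar\Gamma|\le C\zeta\sqrt{\frac{\bar\Gamma y}K}+C\zeta^2\Big(\sqrt{\frac yK}+\frac yK\Big)\le\frac{\bar\Gamma}4+C'\zeta^2\Big(\sqrt{\frac yK}+\frac yK\Big).$$

There are at most $p^{u+2}$ triples $(r,U,t)$. Take $y=\log(8p^{u+2}/\delta)\le CdL\log(p/\delta)$. Since $\zeta^2\le CdL^3/n$, the assumption on $K$ makes the last term at most $\tau/8$. Hence, with conditional probability at least $1-\delta/2$, all triples satisfy
$$|\hat\Gamma_{U,t}-\Gamma_{U,t}|\le\tfrac14\Gamma_{U,t}+\tfrac{13}{64}\tau\le\tfrac14(\Gamma_{U,t}+\tau).\tag{4}$$

### A.3 Analysis of the Greedy Steps

**Termination.** Suppose Step 2 adds $t$. Since $\hat\Gamma_{U,t}>\tau$, (4) gives $\Gamma_{U,t}\ge\frac35\hat\Gamma_{U,t}$. It also gives $\Gamma_{U,t'}\le\frac53\hat\Gamma_{U,t}$ for every $t'$. Therefore
$$\Gamma_{U,t}\ge\max\Big\{\frac\tau2,\ \frac13\max_{t'}\Gamma_{U,t'}\Big\}.$$
Let $\Psi(U)=\operatorname{avg}[\ell(a_U)-\ell(\theta_r)]$. By Lemma A.1(i) and (ii), the step lowers $\Psi$ by at least $\max\{\tau/8,\ \mu\Psi/(6d)\}$.

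As $\Psi(\emptyset)\le\gamma$, after $u-17$ steps we would have $\Psi\le\tau$. Seventeen more would give $\Psi<-\tau$, contradicting (ii). So Step 2 stops with $|U|<u$, and then (4) gives $\Gamma_{U,t}\le2\tau$ for every remaining $t$.

**Inclusion of strong neighbors.** Suppose $S_r\setminus U$ contains $j$ strong neighbors, so that $|S_r\setminus U|\le j+w$. By (3) and Lemma A.1(iii),
$$j\mu^2\kappa^2/2\le\mu^2\operatorname{avg}\|a_U-\theta_r\|^2\le(4j+4w+1)\tau.$$
If $j\ge1$, the right side is at most $9jw\tau<j\mu^2\kappa^2/2$, which is impossible. Thus $j=0$, and
$$\operatorname{avg}\|a_U-\theta_r\|^2\le5w\tau/\mu^2=\mu^2\kappa^2/80.$$

**Pruning.** For $t\in U\setminus S_r$, Lemma A.1(iv) gives $\Gamma_{U\setminus t,t}\le\mu^2\kappa^2/20$. For a strong neighbor, it gives
$$\Gamma_{U\setminus t,t}\ge\mu^2\kappa^2\big(2^{-1/2}-80^{-1/2}\big)^2\ge\mu^2\kappa^2/4.$$
By (4), the threshold $\mu^2\kappa^2/8$ separates the two cases.

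**Running time.** Each node visits at most $2u+1$ sets. Each set requires fewer than $2^{q+1}=\mathrm{poly}(d/\kappa)$ fits per task, and each fit yields all scores in time $O(np)$.

The fitted objectives have Hessians between $(\sigma\mu/4)I$ and $2uI$. Gradient descent therefore computes the scores to accuracy $e^{-3q}$ in $\mathrm{poly}(u,q)$ iterations. The absolute weights in (1) sum to at most $2^qq^q/q!\le(2e)^q$. So the resulting error in $\hat\Gamma$ is $O(e^{-q})$, which fits within the slack in (4). ∎

## B Proof of Theorem 4.3

Call $U\subseteq V\setminus\{r,t\}$ *valid* if $U=(S_r\setminus t)\cup U'$ with $|U'|\le d$. The next lemma is proved in Appendix E.

**Lemma B.1** (Conditional scores). *Let $U$ be valid and $m\ge32\sigma^{-1}d\log(m+1)$. Then $\mathbb E_\theta T_U=0$ if $\theta_{rt}=0$. In general,*
$$\theta_{rt}\,\mathbb E_\theta T_U\ge c_0\theta_{rt}^2,\qquad\mathbb E_\theta T_U^2\le10/m+64\theta_{rt}^2.$$

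The condition on $m$ follows from $n\ge Cd\log(2d)$.

Taking $U=S_r\setminus t$ in (2) bounds its left side above by the largest value of $M_{rt}$ on valid sets. Taking $U'=S_r\setminus t$ bounds it below by the smallest. So only valid sets matter, and there are at most $p^{d+2}$ valid triples.

Let $Y$ be one task's contribution. By Chebyshev's inequality, a group average is within $\sqrt{8y\,\mathbb EY^2/K}$ of $\mathbb EY$ with probability at least $3/4$. By Hoeffding's inequality, so is the median, except with probability $e^{-y/8}$. Thus, with probability at least $1-\delta$, all valid triples satisfy
$$|M_{rt}(U)-\mathbb EY|\le\sqrt{8y\,\mathbb EY^2/K}.\tag{5}$$

**Part (a).** Put $\rho^2=\mathbb E\theta_{rt}^2$. The two halves are independent given $\theta$, so Lemma B.1 gives
$$\mathbb EY\ge c_0^2\rho^2,\qquad\mathbb EY^2\le C(n^{-2}+\beta^2\rho^2),$$
with $\mathbb EY=0$ for a non-edge. The assumption on $K$ makes the right side of (5) less than $c_0^2\max(\kappa,\rho)^2/2$. Hence (2) rejects non-edges and accepts strong edges.

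**Part (b).** Put $\rho=\mathbb E|\theta_{rt}|$. For an edge, $\mathbb EY$ has the edge's sign and $|\mathbb EY|\ge c_0\rho$. For a non-edge, $\mathbb EY=0$. Also $\mathbb EY^2\le10/n+64\beta\rho$. The right side of (5) is therefore less than $c_0\max(\kappa,\rho)/2$, which proves the claim. ∎

## C Proof of Theorem 4.4

### C.1 Reduction to a Small Graph

Let $f_\theta$ be the density of $n$ samples from $\mathbb P_\theta$ relative to the uniform law. Write $f_\nu=\int f_\theta\,d\nu$ for a signed measure $\nu$, and $\mathbb E_0$ for expectation under the uniform law.

Let $\Pi_0,\Pi_1$ be admissible task distributions on a small vertex set, with different support unions. Put $\chi^2=\mathbb E_0[(f_{\Pi_1}-f_{\Pi_0})^2/f_{\Pi_0}]$. If $V$ contains $M$ disjoint copies of that set, then
$$K\log(1+\chi^2)\ge\log M.\tag{6}$$
To see this, compare independent copies of $\Pi_0$ with the same family after one copy, chosen uniformly once for all tasks, is changed to $\Pi_1$. The chi-squared divergence between the two data laws is $((1+\chi^2)^K-1)/M$. The estimator forces their total variation distance above $1/2$, so this divergence exceeds $1$.

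For (a) and (b), use $d+1$ nodes, including $r$ and $t$. Let $H$ be their complete graph without $(r,t)$. Let $\Theta_0$ be the parameters supported on $H$ with total weight at most $\gamma$ at each node. The single edge $(r,t)$ of weight $\alpha\in(0,\gamma]$ has density
$$f_\alpha=e^{\alpha\langle\mathbf x_r,\mathbf x_t\rangle}/\cosh^n\alpha.$$

**Lemma C.1.** *Let $\nu$ be a signed measure on $\Theta_0$ of total variation at most $N$. If $\kappa\le\gamma/(2d)$ and $\epsilon:=\kappa^2/\alpha^2\le1/(4N+4)$, then*
$$4K\epsilon^2\,\mathbb E_0(f_\alpha-f_\nu)^2\ge\log p'.$$

*Proof.* Add a multiple of the point mass $\delta_0$ so that $\nu$ has mass one. This centers $f_\alpha-f_\nu$, so its second moment does not increase. The positive part $\nu^+$ now has mass $b\le N+1$.

Let $\theta^\circ$ put weight $\gamma/d$ on every edge of $H$, and let $\delta_\alpha$ be the point mass at the single-edge model. Set
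$$R=\tfrac12\delta_{\theta^\circ}+(\tfrac12-\epsilon b)\delta_0,\qquad\Pi_0=\epsilon\nu^++R,\qquad\Pi_1=\epsilon(\delta_\alpha+\nu^-)+R.$$
These are probability measures with support unions $H$ and $H\cup\{(r,t)\}$, and all their edges are strong. Moreover $f_{\Pi_0}\ge1/4$ and $f_{\Pi_1}-f_{\Pi_0}=\epsilon(f_\alpha-f_\nu)$. Now apply (6). ∎

### C.2 Proof of Part (a)

Choose disjoint sets $B_1,\dots,B_j$ of $b=\lfloor(d-1)/j\rfloor$ nodes other than $r,t$. Define
$$G_i=\frac1b\sum_{s\in B_i}\mathbf x_s\mathbf x_s^T,\qquad\rho=\mathbf x_r^T(I-G_1)\cdots(I-G_j)\mathbf x_t,\qquad W=\langle\mathbf x_r,\mathbf x_t\rangle-\rho.$$
Under the uniform law the $G_i$ are independent, with $\mathbb E_0(I-G_i)^2=\frac{n-1}bI$. Hence $\mathbb E_0\rho^2\le n(n/b)^j$.

Expanding the product writes $W$ as a linear combination of products of at most $j+1$ statistics $\langle\mathbf x_s,\mathbf x_{s'}\rangle$ with $(s,s')\in H$. The absolute coefficients sum to at most $2^j$.

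Let $\mathcal E(N,a)$ be the class of functions
$$\int\exp\Big\{\sum_{(s,s')\in H}\theta_{ss'}\langle\mathbf x_s,\mathbf x_{s'}\rangle\Big\}\,d\nu(\theta),$$
where $\nu$ has total variation at most $N$ and is carried by $\{\sum_H|\theta_{ss'}|\le a\}$. A product of members of $\mathcal E(N,a)$ and $\mathcal E(N',a')$ lies in $\mathcal E(NN',a+a')$.

Bernstein's inequality for polynomials $\psi$ of degree at most $n$ states that $|\psi'(0)|\le(n/z_0)\max_{[-z_0,z_0]}|\psi|$. By Hahn–Banach, $\psi'(0)$ is the integral of $\psi$ against a fixed signed measure on $[-z_0,z_0]$ of total variation at most $n/z_0$. Apply this with $z_0=\tanh a$ to
$$\psi(z)=\prod_{i=1}^n(1+z\,x_{i,s}x_{i,s'})=\frac{e^{\vartheta\langle\mathbf x_s,\mathbf x_{s'}\rangle}}{\cosh^n\vartheta},\qquad z=\tanh\vartheta.$$
It follows that $\langle\mathbf x_s,\mathbf x_{s'}\rangle\in\mathcal E(n/\tanh a,\,a)$.

Take $a=\min(\gamma,1)/(nj(j+1))$. Then $W\in\mathcal E(N_1,(j+1)a)$ and $|W|\le N_1$, where
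$$N_1=2^j(n/\tanh a)^{j+1}=O_{j,\gamma}(n^{2j+2})=O_{j,\gamma}(d^{1/4}).$$
Let $\alpha=6\kappa=3\gamma/d$. For large $d$, we have $\alpha N_1\le d^{-1/2}$ and $\alpha n\le1$. Hence
$$T:=\cosh^{-n}\alpha\sum_{i=0}^j\frac{(\alpha W)^i}{i!}\ \in\ \mathcal E\big(e,\ \min(\gamma,1)/n\big).$$
Each exponential in this representation is at most $e$ everywhere. It therefore equals $f_\theta$, for some $\theta\in\Theta_0$, times a constant at most $e$. So $T=f_\nu$ with total variation at most $e^2<8$.

Finally, $|f_\alpha-T|\le e\alpha|\rho|+e\,d^{-(j+1)/2}$. This gives $\mathbb E_0(f_\alpha-T)^2\le d^{-j}$ for large $d$. Lemma C.1 with $\epsilon=1/36$ proves (a).

### C.3 Proof of Part (b)

The set $\Theta_0$ has nonempty interior in $\mathbb R^H$, and distinct exponentials are linearly independent on an open set. Hence the $f_\theta$ with $\theta\in\Theta_0$ span all functions of the statistics $\langle\mathbf x_s,\mathbf x_{s'}\rangle$, $(s,s')\in H$.

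Let $Z$ be the $n\times(d-1)$ data matrix of the nodes other than $r,t$. The event $A=\{\operatorname{rank}Z=n\}$ is determined by $Z^TZ$. On $A$, with $\dagger$ denoting the pseudoinverse,
$$\langle\mathbf x_r,\mathbf x_t\rangle=(Z^T\mathbf x_r)^T(Z^TZ)^\dagger(Z^T\mathbf x_t).$$
So $f_\alpha1_A=f_\nu$ for some finite signed measure $\nu$ on $\Theta_0$.

A subspace of dimension $i$ contains at most $2^i$ sign vectors. Revealing the rows of $Z$ in turn shows that $A$ fails with probability at most $2^{n-d+1}$ under the uniform law. For $\alpha=\min(\gamma,1)/n$ we have $f_\alpha\le e$, and so
$$\mathbb E_0(f_\alpha-f_\nu)^2\le e^22^{n-d+1}.$$
The measure $\nu$ does not depend on $\kappa$, and only finitely many $n$ satisfy $n\le d/2$. Lemma C.1 therefore applies for all $\kappa\le\kappa_0(d,\gamma)$ and proves (b).

### C.4 Proof of Part (c)

Use (6) with two nodes and $M=\lfloor p/2\rfloor$.

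First let $\Pi_0=\delta_0$ and let $\Pi_1$ be uniform on $\pm\kappa$. Then
$$1+\chi^2=\tfrac12\big[(1+\tanh^2\kappa)^n+(1-\tanh^2\kappa)^n\big]\le\cosh(n\kappa^2)\le e^{n^2\kappa^4/2}.$$

Next let $\Pi_1=\delta_0$. Let $\Pi_0$ give weight $\beta$ with probability $\pi=\kappa^2/\beta^2\le1/4$, and weight zero otherwise. Then $1+\chi^2\le1/(1-\pi)\le e^{2\pi}$.

Averaging the two resulting bounds on $K$ proves (c). ∎

## D Proof of Lemmas for Theorem 4.2

### D.1 Proof of Lemma A.1

**The link.** With $\varsigma(z)=e^z/(1+e^z)$,
$$\varphi'(h)=\operatorname{sech}^2h+\varsigma(q(h-\gamma-1))+\varsigma(q(-h-\gamma-1)).$$
The last two terms sum to at most $1$. They sum to at least $1/2>\sigma$ when $|h|\ge\gamma+1$. Hence $\sigma\le\varphi'\le2$ on $\mathbb R$. Also $\varphi(0)=0$, and $|\varphi-\tanh|\le e^{-q}$ on $[-\gamma,\gamma]$.

For $|\operatorname{Im}z|\le1$, we have $|1+e^z|^2\ge1+|e^z|^2$, so $|\varsigma'(z)|\le1/2$. For $|\operatorname{Im}h|\le1/4$, we have $|\tanh''h|\le4$. Thus $\varphi$ is holomorphic on the strip $|\operatorname{Im}h|\le1/q$, where
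$$|\varphi''|\le2q,\qquad|\varphi'|\le4.\tag{7}$$

**Strong convexity.** Dimension-free variance bounds for Ising models are known [20]; here is a short proof of the one we need. Put $\xi_s=X_s-\tanh h_s$, so that $\mathbb E[\xi_s\mid X_{\setminus s}]=0$. Then $\mathbb E\xi_sX_s=\mathbb E\xi_s^2\in[\sigma,1]$, and $\mathbb E\xi_sX_t=0$ for $t\ne s$.

For $t\ne s$, write $\tanh h_t=A+A'X_s$, where $A,A'$ depend only on $X_{\setminus s}$ and $|A'|\le|\theta_{st}|$. This gives $|\mathbb E\xi_s\xi_t|\le|\theta_{st}|$. Hence, for every $v$,
$$\sigma\|v\|^2\le\mathbb E[(v^TX)(v^T\xi)]\le\sqrt{\mathbb E(v^TX)^2}\,\sqrt{1+\gamma}\,\|v\|.$$
So $\mathbb EXX^T\succeq\frac{\sigma^2}{1+\gamma}I$, and therefore
$$\nabla^2\ell\succeq\mu I,\qquad\partial_t^2\ell\le2,\qquad\|\nabla\ell(\theta_r)\|_\infty\le e^{-q}.$$
In particular, $a_U$ minimizes $\ell$ among vectors supported on $U$, and $g_{U,t}=-\partial_t\ell(a_U)$.

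**The four claims.** For (i), move coordinate $t$ by $g_{U,t}/2$.

For (ii), convexity gives $\ell(a_U)-\ell(\theta_r)\le\ell(0)-\ell(\theta_r)\le\mathbb E[X_rh_r]\le\gamma$. The vector $\theta_r-a_U$ is supported on $U\cup B$, and $\nabla\ell(a_U)$ vanishes on $U$. Strong convexity at $a_U$ therefore gives the other upper bound. Since $|U\cup B|\le2u$, strong convexity at $\theta_r$ gives the lower bound $-ue^{-2q}/\mu\ge-\tau$.

For (iii), strong monotonicity of the gradient gives
$$\mu\|a_U-\theta_r\|\le\Big(\sum_{t\in B}g_{U,t}^2\Big)^{1/2}+\sqrt{2u}\,e^{-q}.$$
Square this and use $4ue^{-2q}\le\tau$.

For (iv), strong monotonicity gives $\mu\|a_U-a_{U\setminus t}\|^2\le g_{U\setminus t,t}(a_U)_t$, which implies the lower bound. Setting coordinate $t$ of $a_U$ to zero raises $\ell$ by at most $(a_U)_t^2$. With (i), this gives
$$g_{U\setminus t,t}^2/4\le\ell(a_{U\setminus t})-\ell(a_U)\le(a_U)_t^2.\qquad∎$$

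### D.2 Proof of Lemma A.2

Write $P=\mathbb P_\theta$, $f=f_{U,t}$, $g=g_{U,t}$, and
$$h^*=a_U^TX_{\setminus r},\quad\varepsilon=X_r-\varphi(h^*),\quad H=P[\varphi'(h^*)X_UX_U^T],\quad W=H^{-1/2}X_U.$$
Then $P[\varepsilon W]=0$, $P[\varphi'(h^*)WW^T]=I$ and $\|W\|^2\le u/\mu$.

The fitting equation gives $\sigma P[(h^*)^2]\le P[X_rh^*]$, so $P[(h^*)^2]\le\sigma^{-2}$ and $\|a_U\|\le C$. Consequently
$$|g|\le P[\varepsilon^2]^{1/2}\le1+2/\sigma,\qquad|\varepsilon|\le C\sqrt u.$$

**Step 1: concentration of a block.** Define
$$D(Q)=\|(Q-P)[\varepsilon W]\|+|(Q-P)[\varepsilon X_t]|+\|(Q-P)[\varphi'(h^*)WW^T]\|.$$
We use two Bernstein inequalities.

- For centered i.i.d. vectors with $\|\xi\|\le b$ and $\mathbb E\|\xi\|^2\le v$, the mean of $m$ copies has norm at most $C(\sqrt{vy/m}+by/m)$, except with probability $2e^{-y}$ [21].
- For centered i.i.d. symmetric matrices of dimension at most $u$, with $\|\xi\|\le b$ and $\|\mathbb E\xi^2\|\le v$, the same bound holds except with probability $2ue^{-y}$ [22].

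After centering, both $\varepsilon(W,X_t)$ and $\varphi'(h^*)WW^T$ allow $b,v\le Cu$. Therefore, for some $C_3\ge1$,
$$\mathbb P\big(D(Q_1)>C_3\sqrt{uy/m}\big)\le4ue^{-y}\qquad(0<y\le m/u).\tag{8}$$

**Step 2: the tail bound.** Suppose $D(Q)\le1/2$. Then $Q[WW^T]\succeq I/4$, so $Q$ passes the eigenvalue test. Write its fitted predictor as $h^*+v^TW$. The fitting equation gives
$$\sigma Q[(v^TW)^2]\le v^TQ[\varepsilon W]\le2Q[(v^TW)^2]^{1/2}D(Q).$$
Since $\varphi$ is $2$-Lipschitz, it follows that $|f(Q)-g|\le CD(Q)$. By the clipping, we always have
$$|\hat g-g|\le C\min\{D(Q_1),1\}+\zeta.$$
Together with (8) and $q\ge\log(4u)$, this proves the sub-Gaussian bound.

**Step 3: holomorphic extension.** Put $\eta=C_3\sqrt{uq/m}$. The condition on $m$ makes $q\sqrt u\,\eta$ smaller than any required constant depending on $\gamma$.

Let $\mathcal G$ be the convex set of probability measures with $D(Q)\le\eta$. On the finite-dimensional complex span of $\mathcal G-P$, define the norm
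$$\|\Delta\|_*=\inf\Big\{\sum_i|c_i|:\Delta=\sum_ic_i(R_i-P),\ R_i\in\mathcal G\Big\}.$$
Let $\|\Delta\|_*<16$ and $Q=P+\Delta$. Then $D(Q)\le16\eta$, and the variation measure satisfies $|Q|\le33R$ for some $R\in\mathcal G$. Also $R[WW^T]\preceq(2/\sigma)I$.

On the complex ball $\|v\|\le32\eta$, consider
$$\Phi(v)=v+Q[(X_r-\varphi(h^*+v^TW))W].$$
Here $|v^TW|\le32\eta\sqrt{u/\mu}<1/q$, so (7) applies. We have $\|\Phi(0)\|\le16\eta$, and
$$\|\nabla\Phi(v)\|\le16\eta+33\cdot2q\cdot32\eta\sqrt{u/\mu}\cdot\frac2\sigma\le\frac14.$$
Thus $\Phi$ is a contraction of the ball into itself. Its iterates from zero are holomorphic in $\Delta$ and converge uniformly, so the fixed point $v(\Delta)$ is holomorphic. Define
$$F(\Delta)=Q[(X_r-\varphi(h^*+v(\Delta)^TW))X_t].$$
This function is holomorphic on $\|\Delta\|_*<16$, with $F(0)=g$ and
$$|F(\Delta)-g|\le16\eta+33\cdot4\cdot32\eta\sqrt{2/\sigma}=:M.$$
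For $Q\in\mathcal G$, the fixed point is real and solves the fitting equation. Hence $F(Q-P)=f(Q)$.

**Step 4: the jackknife.** Expand $F=g+\sum_{j\ge1}F_j$ into homogeneous polynomials. Cauchy's estimate gives
$$|F_j(\Delta)|\le M(\|\Delta\|_*/16)^j.$$
Let $A_j$ be the symmetric multilinear form of $F_j$. By polarization, $|A_j|\le M16^{-j}j^j/j!\le M(e/16)^j$ on the unit ball.

Suppose all blocks lie in $\mathcal G$, and put $\Delta_i=Q_i-P$. For $j\le q$,
$$|I|^qF_j\Big(\frac1{|I|}\sum_{i\in I}\Delta_i\Big)=\sum_{i_1,\dots,i_q\in I}A_j(\Delta_{i_1},\dots,\Delta_{i_j}).$$
The alternating sum in (1) cancels every tuple that omits an index, so only permutations $\omega$ remain. The same argument preserves the constant term. Terms of degree above $q$ contribute at most $(2e)^qM16^{-q}\le Me^{-q}$. Therefore
$$\Big|J-g-\sum_{j=1}^q\frac1{q!}\sum_\omega A_j(\Delta_{\omega(1)},\dots,\Delta_{\omega(j)})\Big|\le Me^{-q}.\tag{9}$$
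In particular $|J-g|\le M$, and also $|f(Q_1)-g|\le M$. Choose $C_2$ so that $\zeta\ge2M$, and note that $\zeta\le1$ by the condition on $m$. Neither clipping is then active, so $\hat g=J$.

**Step 5: the bias.** By (8), $\pi:=\mathbb P(Q_1\notin\mathcal G)\le4ue^{-q}\le1/2$. Conditional on all blocks lying in $\mathcal G$, the $\Delta_i$ are independent. Their common mean $\bar\Delta$ satisfies $\|\bar\Delta\|_*\le1$, by convexity of $\mathcal G$.

Since $\mathbb EQ_1=P$, we can write $\bar\Delta=-\frac\pi{1-\pi}(Q'-P)$ for a probability measure $Q'$. Every probability measure has $D(Q')\le Cu$. Hence $P+\frac\eta{Cu}(Q'-P)\in\mathcal G$, which gives $\|\bar\Delta\|_*\le Cu\pi/\eta$.

The conditional mean of the double sum in (9) is $\sum_{j\le q}F_j(\bar\Delta)$. Its absolute value is at most $M\|\bar\Delta\|_*\le Cu\pi$. Some block lies outside $\mathcal G$ with probability at most $q\pi$, and $|\hat g-g|\le C$ always. Altogether,
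$$|\mathbb E_\theta\hat g-g|\le C(e^{-q}+u\pi+q\pi)\le Cu^2e^{-q/2}.\qquad∎$$

## E Proof of the Lemma for Theorem 4.3

We prove Lemma B.1. Write $x=\mathbf x_r$. Let $Z$ be the data on $U$, and let $Y$ be the data on the remaining nodes other than $r$. Denote their rows by $Z_i$ and $Y_i$.

Since $U\supseteq S_r\setminus t$, the law of $x$ given $(Y,Z,F)$ is
$$\nu_F(x)\propto e^{\theta_{rt}\langle x,\mathbf x_t\rangle},\qquad x\in F.$$
If $\theta_{rt}=0$, this is the uniform law $\upsilon_F$ on $F$, so $\mathbb E_\theta T_U=0$. In general, the normalizing constants cancel in the symmetrized divergence, giving
$$\mathcal D:=m\theta_{rt}\mathbb E_\theta T_U=\mathbb E\big[\mathrm{KL}(\nu_F\|\upsilon_F)+\mathrm{KL}(\upsilon_F\|\nu_F)\big].\tag{10}$$

**Lower bound on the mean.** The law $\upsilon_F$ does not depend on $Y$. With $\mathcal H_i=(Y_{<i},Z,F)$, the variational formula for mutual information and the chain rule give
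$$\mathcal D\ge I(x;Y\mid Z,F)\ge\sum_{i=1}^mI(x_i;Y_i\mid\mathcal H_i).$$

Given $(x,Z)$, the rows of $Y$ are independent, and $F$ is determined. So, given $\mathcal H_i$, the channel from $x_i$ to $Y_i$ is the one-sample channel conditional on $X_U=Z_i$.

Let $\iota_z(\pi)$ be the mutual information of this channel at $Z_i=z$, when the input is $+1$ with probability $\pi$. It is concave and nonnegative. Hence
$$\iota_z(\pi)\ge\min(\pi,1-\pi)\,\iota_z(\pi')\quad\text{for every }\pi'.$$
Take $\pi'=\mathbb P_\theta(X_r=1\mid X_U=z)$. Pinsker's inequality gives
$$\iota_z(\pi')\ge\tfrac12\operatorname{Var}(\tanh h_r\mid X_U=z)\ge\tfrac12\sigma^2\theta_{rt}^2\operatorname{Var}(X_t\mid X_U=z)\ge\tfrac12\sigma^3\theta_{rt}^2.$$
Put $\pi_i=\mathbb P(x_i=1\mid\mathcal H_i)$ and $\bar\pi=\frac1m\sum_i\mathbb E\min(\pi_i,1-\pi_i)$. We have shown that
$$\mathcal D\ge\tfrac12m\bar\pi\sigma^3\theta_{rt}^2.\tag{11}$$

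It remains to bound $\bar\pi$. Let $\mathsf h$ be binary entropy and $\pi_0=\sigma/4$. Given $(Y,Z)$, the $x_i$ are independent and take each value with probability at least $\pi_0$. Given $Z$, the set $F$ has at most $(m+1)^{2d}$ possible values. By concavity and the entropy chain rule,
$$\mathsf h(\bar\pi)\ge\frac1m\sum_iH(x_i\mid\mathcal H_i)\ge\frac1mH(x\mid Y,Z,F)\ge\mathsf h(\pi_0)-\frac{2d\log(m+1)}m\ge\mathsf h(\pi_0)-\frac{\pi_0}4.$$
Since $\mathsf h'(z)\ge2(1-2z)$ on $(0,1/2]$, we have $\mathsf h(\pi_0)-\mathsf h(\pi_0/2)\ge\pi_0/4$. Thus $\bar\pi\ge\pi_0/2=\sigma/8$. Now (10) and (11) give $\theta_{rt}\mathbb E_\theta T_U\ge c_0\theta_{rt}^2$.

**Upper bound on the second moment.** Given the data, draw $x'$ uniformly from $F$. Let
$$G(v)=\langle v-\mathbb E[x\mid Y,Z],\ \mathbf x_t\rangle.$$
Then $mT_U=G(x)-\mathbb E[G(x')\mid x,Y,Z]$, and $\mathbb EG(x)^2\le m$.

Given $(Y,Z)$, Hoeffding's lemma yields $\mathbb Ee^{\lambda G(x)}\le e^{m\lambda^2/2}$. Integrating over $\lambda\sim N(0,1/(2m))$ gives $\mathbb Ee^{G(x)^2/(4m)}\le\sqrt2$.

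The vectors $x'$ and $x$ lie in the same set $F$. So the divergence of the law of $x'$ from that of $x$, given $(Y,Z)$, has mean $\mathbb E\,\mathrm{KL}(\upsilon_F\|\nu_F)\le\mathcal D$. The Donsker–Varadhan inequality therefore gives
$$\mathbb EG(x')^2\le4m(\mathcal D+\log\sqrt2).$$
Combining these bounds with Jensen's inequality,
$$\mathbb E_\theta T_U^2\le\frac5m+8\theta_{rt}\mathbb E_\theta T_U\le\frac5m+32\theta_{rt}^2+\frac12\mathbb E_\theta T_U^2.$$
Rearranging completes the proof. ∎
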